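# The Minimax Strong Regret of Dynamic Channel Access Is Set by the Euclidean Norm of the Sensing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter with $N$ channels can pay to sense some of them before it transmits, or it can use a channel without sensing it. When the channel statistics are unknown, Liu and Liu bound the strong regret of learning this problem over $T$ stages by $O(T^{2/(2+\alpha)}\log T)$. Their bound assumes $\alpha$-Hölder distributions, and its constants depend on the instance. We determine the best possible guarantee that holds uniformly over instances. For every nonzero vector $c\in[0,1]^N$ of sensing costs and all large $T$, the minimax strong regret is $\Theta\big((\|c\|_2T)^{2/3}\big)$, with absolute constants and no logarithmic factor. For positive costs, the lower bound holds even with bounded densities. The upper bound, $O\big((\|c\|_2T)^{2/3}+\sqrt{NT}\log T\big)$, holds for arbitrary distributions on $[0,1]$. Its proof rests on one observation: the payoffs of all nearly optimal policies depend on a given channel in the same way, up to that channel's sensing cost. Estimation errors that would be too expensive to remove therefore cancel.

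## 1. Introduction

Sensing lets a transmitter exploit the fluctuations of its channels, but it takes time and energy. In the model of Chang and Liu [2], a user senses channels one at a time, pays for each, and then transmits on a sensed or an unsensed channel. The second option is called *access with guess*. The same problem is known as Pandora's box [3] with nonobligatory inspection [4]. For known statistics, its structure and complexity have been studied in [5, 6, 7].

Liu and Liu [1] considered unknown statistics and measured *strong regret*, the loss against the optimal dynamic policy. Their algorithm, Online_MC, learns from sensed values and gives every channel the same exploration quota. Their bound has order $T^{2/(2+\alpha)}\log T$, where $\alpha\le1$ is a Hölder exponent of the distribution functions. Its coefficient grows with $N$, with the total sensing cost, and with inverse gaps between channel parameters. They give no lower bound.

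Later work has settled related problems in which the collected reward is observed. For Pandora's box with obligatory inspection, the minimax regret is $\tilde\Theta(\sqrt{NT})$ [8, 10]. General frameworks with $\sqrt T$ regret appear in [9, 11, 12]. They require the payoff to be determined by observed values, which excludes a guess. Gan et al. [14] and Lindståhl et al. [15] allow guessing on Bernoulli channels and prove logarithmic instance-dependent bounds, but their learner sees the outcome of a guess. Generic explore-then-commit gives $\tilde O((NkT)^{2/3})$ for supports of size $k$ and normalized payoffs [9, 13].

The exponent $2/3$ is familiar from problems in which information must be bought [17]. The closest result is that of Seldin et al. [16]. For $N$ arms whose observations cost $\gamma$ each and cannot affect the current choice, they obtain the rate $\tilde\Theta(N^{1/3}\gamma^{1/3}T^{2/3})$.

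We show that channel access obeys a different law:
$$
\Theta\Big(\big(\textstyle\sum_i c_i^2\big)^{1/3}\,T^{2/3}\Big).
$$
For equal costs this is $N^{1/3}\gamma^{2/3}T^{2/3}$. It is smaller than the rate in [16] by the factor $\gamma^{1/3}$, although the benchmark is an optimal dynamic policy. To our knowledge, the optimal dependence on $N$ and on the costs was not previously known for this model.

The square has a simple explanation. If knowing channel $i$ were worth more than $c_i$, an optimal policy would sense it. So the part of channel $i$ that distinguishes good policies has variance $O(c_i)$. Estimating that part to accuracy $\epsilon$ takes about $c_i/\epsilon^2$ samples, each costing $c_i$. The main work is to turn this into an upper bound, because so few samples need not determine the mean of a guessed channel to accuracy $\epsilon$.

Section 2 states the problem, and Section 3 gives the offline facts we need. Section 4 describes the algorithm. Section 5 proves the lower and upper bounds. Section 6 discusses their scope, and Section 7 concludes.

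## 2. Problem formulation

We use Model II of [1], with rewards scaled to $[0,1]$. The channels are $\mathcal O=\{1,\dots,N\}$, with $N\ge2$. In each meta stage (henceforth *stage*) $t=1,\dots,T$, channel $i$ has a reward $X_i(t)\in[0,1]$ with unknown law $F_i$ and mean $\mu_i$. All rewards are independent. Sensing channel $i$ has a known cost $c_i\in[0,1]$. We assume $c\ne0$, since otherwise sensing everything is optimal.

Within a stage, the user repeatedly chooses one of three actions:

- **sense** a new channel $i$, paying $c_i$ and observing $X_i(t)$;
- **recall** the best sensed channel and transmit on it;
- **guess** an unsensed channel and transmit on it.

Transmission ends the stage. The payoff is the reward of the accessed channel minus the costs paid. It is convenient also to allow access to an inferior sensed channel, which never helps. As in Online_MC, *only sensing produces samples*.

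Let $J(\pi;F)$ be the expected payoff of a one-stage policy $\pi$, and let $J^*=\max_\pi J(\pi;F)$. The strong regret and its minimax value are
$$
R(T)=TJ^*-E\sum_{t=1}^T\text{payoff}_t,\qquad R^*(T,c)=\inf_{\text{algorithms}}\ \sup_F R(T).
$$
Algorithms may randomize and may depend on $T$ and $c$.

Throughout the paper,
$$
\epsilon=(\|c\|_2^2/T)^{1/3},\qquad\text{so that}\qquad \epsilon T=\|c\|_2^2/\epsilon^2=(\|c\|_2T)^{2/3}. \tag{1}
$$
We write $Gh=\int h\,dG$, and $G(z,1]$ for the mass of $G$ above $z$. The letter $K$ denotes an absolute constant that may change between occurrences.

## 3. The offline solution revisited

### 3.1 Value functions

A state $(x,S)$ consists of the best sensed value and the set of unsensed channels. The initial state is $(0,\mathcal O)$. For laws $G=(G_1,\dots,G_N)$ and a set $B$ of channels that may be guessed, the optimal value satisfies
$$
V^B_G(x,S)=\max\Big\{x,\ \max_{j\in S\cap B}\int z\,G_j(dz),\ \max_{i\in S}\Big[-c_i+\int V_G^B(x\vee z,S-i)\,G_i(dz)\Big]\Big\}. \tag{2}
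$$
Write $V_G$ when $B=\mathcal O$ and $V_G^j$ when $B=\{j\}$.

A *$j$-policy* never guesses a channel other than $j$, which we call its *backup*. The *greedy policy* for $V^j_G$ takes a maximizing action in (2) at every state. It breaks ties in a fixed order that puts guessing first, so it never recalls at the initial state.

Let $\mathcal C$ be the class of convex, nondecreasing, 1-Lipschitz functions on $[0,1]$. The following facts are known; for (b), see [5, 6, 7]. A short proof is in the appendix.

**Lemma 1.** *(a) The function $V_G^B(\cdot,S)$ belongs to $\mathcal C$ and takes values in $[0,1]$. It does not decrease when any $G_i$ is replaced by a stochastically larger law.*

*(b) There is a channel $k$ with $J^*=V_F^k(0,\mathcal O)$.*

Fix such a $k$, and let $\pi^*$ be the greedy policy for $V_F^k$.

### 3.2 How a good policy depends on one channel

Let $\pi$ be a $j$-policy. Let $q_i$ and $g_i$ be the probabilities, under $F$, that it senses and guesses channel $i$, respectively.

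Modify $\pi$ so that, once it has sensed $i$, it continues greedily for $V_F^j$. The *profile* $u_i^\pi(z)$ is the expected payoff of this modified policy when $X_i$ is fixed at $z$ and the other channels follow $F$. Nothing depends on $z$ until $i$ is sensed or guessed. Hence
$$
u_i^\pi(z)=\text{const}+g_iz+E\big[\mathbf 1\{\pi\text{ senses }i\}\,V_F^j(x\vee z,S-i)\big], \tag{3}
$$
where $(x,S)$ is the state at which $\pi$ senses $i$. The last term is $q_i$-Lipschitz. Since $g_i+q_i\le1$, we have $u_i^\pi\in\mathcal C$. The modification leaves $\pi^*$ unchanged, and we write $u_i^*$ for its profile.

**Lemma 2.** *Let $\phi_i(z)=V_F(z,\mathcal O-i)$. If a $j$-policy $\pi$ has gap $r=J^*-J(\pi;F)$, then for every channel $i$,*
$$
u_i^\pi\le\phi_i\ \text{ on }[0,1],\qquad F_i(\phi_i-u_i^\pi)\le c_i+r .
$$

*Proof.* A user at state $(z,\mathcal O-i)$ can simulate the modified policy with $X_i=z$. It pays nothing for $i$, and it recalls whenever the simulation accesses $i$. This proves the first inequality.

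By (2), $F_i\phi_i-c_i\le J^*$. The modification can only improve a $j$-policy, so $F_iu_i^\pi\ge J^*-r$. Subtracting gives the second inequality. ∎

Thus all good profiles lie just below one common function.

For example, take two Bernoulli channels with means near $1/2$ and a small common cost $\gamma$. It is optimal to sense one channel and, if it is zero, to guess the other. Estimating the guessed mean to accuracy $\epsilon$ by extra sensing would cost about $\gamma/\epsilon^2$. But both orders have value $\mu_1+\mu_2-\mu_1\mu_2-\gamma$, so an error in that mean does not affect the comparison.

## 4. Design of the online algorithm

Set $L=20\log T$. Let $n_i(t)$ be the number of samples of channel $i$ collected before stage $t$. Let $\hat F_i$ be their empirical law and $\hat\mu_i$ its mean. Following the tail inflation used in [10, 13], define an optimistic law $\tilde F_i$ on $[0,1]$ by
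$$
\tilde F_i(z,1]=\min\Big\{1,\Big(\sqrt{\hat F_i(z,1]}+\sqrt{L/n_i(t)}\Big)^2\Big\},\qquad 0\le z<1.
$$
For each candidate backup $j$, let $G^j$ use $\hat F_j$ for channel $j$ and $\tilde F_i$ for every $i\ne j$. The backup gets no optimism, because guessing it produces no sample that could correct the bias.

Let $s_i(t)$ count the stages before $t$ in which $i$ was the backup. The exploration quota of channel $i$ is
$$
D_i(t)=\sqrt{T/N}+\frac{c_i}{\epsilon^2}+\min\Big\{1,\frac{\epsilon}{c_i}\Big\}\,s_i(t), \tag{4}
$$
with $\epsilon/0=\infty$. The last term budgets at most $\epsilon$ per stage for checking the current backup. It is what removes logarithms from the leading term of the regret.

> **Online_Backup**
>
> 1. *Initialization.* In stage 1, sense all channels and access the best. In each stage $t\ge2$, perform steps 2–4.
> 2. *Exploitation.* Compute $U_j=V^j_{G^j}(0,\mathcal O)$ for all $j$, and choose the backup $j_t\in\arg\max_jU_j$. Run the greedy policy $\pi_t$ for $V^{j_t}_{G^{j_t}}$ until it names a channel to access.
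> 3. *Exploration.* Sense every channel $i$ with $n_i(t)<D_i(t+1)$ that has not yet been sensed in this stage.
> 4. *Update.* Access the channel named in step 2, and record all sensed values.

## 5. Regret analysis

We state the results and prove the lower bound first. We then bound the exploration and exploitation regret separately. No smoothness or gap assumption is made.

### 5.1 Main results

**Theorem 3 (lower bound).** *If $(\|c\|_2T)^{2/3}\ge N$, then*
$$
R^*(T,c)\ge\tfrac1{256}\,(\|c\|_2T)^{2/3}.
$$
*If all costs are positive, this remains true when each $F_i$ must have a density bounded by $4/c_i$.*

**Theorem 4 (upper bound).** *For all $T\ge N$,*
$$
R^*(T,c)\le K\Big((\|c\|_2T)^{2/3}+\sqrt{NT}\log T\Big).
$$
*Online_Backup attains this bound whenever $T\ge N\log^2T$.*

Consequently, for every $N$ and $c$ and all large $T$, the ratio $R^*(T,c)/(\|c\|_2T)^{2/3}$ lies between two positive absolute constants.

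The density bound in Theorem 3 does not depend on $T$, so the hard instances satisfy the Hölder assumption of [1] with $\alpha=1$. Thus the exponent $2/(2+\alpha)$ can be lowered to $2/3$ for every $\alpha$, and the logarithm can be removed. Uniformly over instances, only an absolute constant in the leading term remains to be gained.

For equal costs, the second term is needed too.

**Theorem 5.** *If $c_i=\gamma\in[1/N,1]$ for all $i$ and $T\ge64N$, then*
$$
R^*(T,c)\ge K^{-1}\Big(N^{1/3}(\gamma T)^{2/3}+\sqrt{NT}\Big).
$$

In this range, Theorem 4 is therefore tight up to its logarithm, and the rate changes from $\sqrt T$ to $T^{2/3}$ near $T=N/\gamma^4$. The proof of Theorem 5 is in the appendix.

### 5.2 Proof of the lower bound

We build channels whose fluctuations are slightly too rare to be worth sensing. We then change one channel at a time, as in the best-arm lower bound of Mannor and Tsitsiklis [18].

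For parameters $|\theta_i|\le c_i/8$, let
$$
X_i=\tfrac12+\tfrac14Y_i+Z_i,\qquad P(Y_i=\pm1)=\tfrac{c_i}4\pm\theta_i,\qquad P(Y_i=0)=1-\tfrac{c_i}2,
$$
where $Z_i$ is independent and uniform on $[-c_i/8,c_i/8]$. Then $X_i\in[0,1]$, its density is at most $4/c_i$ if $c_i>0$, and $\mu_i=(1+\theta_i)/2$. Also
$$
E|X_i-\mu_i|\le \frac{c_i}8+\frac{c_i}{16}+\frac{c_i}{16}=\frac{c_i}4 .
$$

Let $I$ be the channel accessed in a stage. A guessed channel has conditional mean $\mu_I$, and the decision to sense $i$ is independent of $X_i$. Hence
$$
E[X_I-\mu_I]\le\sum_iP(i\text{ is sensed})\,c_i/4 .
$$
Let $M_i$ and $n_i$ count the stages in which $i$ is accessed and sensed, respectively. Since $J^*\ge\max_l\mu_l$, every algorithm satisfies
$$
R(T)\ge\sum_i\big(\max_l\mu_l-\mu_i\big)EM_i+\frac34\sum_ic_i\,En_i. \tag{5}
$$

Relabel the channels so that $c_N$ is the smallest cost. Put $\eta=\epsilon/16$ and $\mathcal A=\{i<N:c_i\ge8\eta\}$. By (1), the hypothesis of the theorem says $N\epsilon^2\le\|c\|_2^2$. Therefore
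$$
\sum_{i\in\mathcal A}c_i^2\ge\tfrac12\|c\|_2^2-64N\eta^2\ge\tfrac14\|c\|_2^2 . \tag{6}
$$

Instance $0$ has $\theta_i=-\eta$ for $i\in\mathcal A$ and $\theta_i=0$ otherwise. For $i\in\mathcal A$, instance $i$ differs from it only in having $\theta_i=\eta$. Let $P_0$ and $P_i$ be the corresponding laws of the learner's history.

Suppose an algorithm has regret at most $\eta T/16$ on all these instances. By (5), for each $i\in\mathcal A$,
$$
E_0M_i\le T/8,\qquad E_iM_i\ge7T/8 .
$$
So $P_0$ and $P_i$ are at total variation distance at least $3/4$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_i)\ge1$.

By data processing, one sample of channel $i$ contributes divergence at most
$$
2\eta\log\frac{c_i/4+\eta}{c_i/4-\eta}\le\frac{4\eta^2}{c_i/4-\eta}\le\frac{32\eta^2}{c_i}.
$$
The chain rule therefore gives $E_0n_i\ge c_i/(32\eta^2)$. By (5) and (6), the regret on instance $0$ is at least
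$$
\frac{3}{128\eta^2}\sum_{i\in\mathcal A}c_i^2\ge\frac32\,\epsilon T>\frac{\eta T}{16}.
$$
This is a contradiction. Some instance has regret above $\eta T/16=\epsilon T/256$, which proves Theorem 3. ∎

### 5.3 Bounding exploration regret

We turn to Theorem 4. If $T<N\log^2T$, always guessing channel 1 has regret at most $T\le\sqrt{NT}\log T$. So assume $T\ge N\log^2T$, and run Online_Backup.

Let $R_e$ be the total cost of step 3, and let $r_t=J^*-J(\pi_t;F)$. Then
$$
R(T)\le N+ER_e+E\sum_{t=2}^Tr_t. \tag{7}
$$

**Lemma 6.** *For all $i$ and $t\ge2$, $n_i(t)\ge\min\{t-1,D_i(t)\}$. Moreover, $R_e\le\sqrt{NT}+2\epsilon T$.*

*Proof.* A quota grows by at most one per stage, and a channel below its next quota is sensed. The first claim follows by induction from $n_i(2)=1$.

Step 3 senses channel $i$ at most $D_i(T+1)$ times. Since $\sum_is_i(T+1)\le T$, equations (1) and (4) give $\sum_ic_iD_i(T+1)\le\sqrt{NT}+\epsilon T+\epsilon T$. ∎

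### 5.4 Bounding exploitation regret

#### 5.4.1 Estimation errors

The decision to sense a channel is made before its current value is seen. We may therefore draw the successive samples of the channels from independent, infinite IID sequences. Let $\hat F_{i,n}$ be the empirical law of the first $n$ samples of channel $i$, and put $\delta_{i,n}=\hat F_{i,n}-F_i$.

The differences in Lemma 2 belong to the class
$$
\mathcal H=\{u-v:\ u,v\in\mathcal C,\ u\ge v\}.
$$
For real $m>0$, let $\rho_i(m)$ be the least $\rho\ge0$ such that
$$
|\delta_{i,n}h|\le\sqrt{\rho\,F_ih}+\rho\qquad\text{for all }h\in\mathcal H\text{ and all integers }n\ge m. \tag{8}
$$
This random variable is nonincreasing in $m$. The next three lemmas are proved in the appendix.

**Lemma 7.** *For all $y\ge0$, $P\big(\rho_i(m)>K(1+y)/m\big)\le e^{-y}$. In particular, $E\rho_i(m)^2\le K/m^2$.*

For $j\ne k$, let $\psi_j(z,z')$ be the expected payoff of $\pi^*$ when $X_j=z$, $X_k=z'$, and the other channels follow $F$.

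**Lemma 8.** *There is an event $\mathcal E$ of probability at least $1-K/T^2$ on which the following hold for all $i$, all $j\ne k$, all $1\le n,n'\le T$ and all $z$:*
$$
\Big|\sqrt{\hat F_{i,n}(z,1]}-\sqrt{F_i(z,1]}\Big|\le\sqrt{L/n}, \tag{9}
$$
$$
\rho_i(n)\le KL/n,\qquad |(\delta_{j,n}\otimes\delta_{k,n'})\psi_j|\le KL/\sqrt{nn'}. \tag{10}
$$

#### 5.4.2 Regret in one stage

Fix $t\ge2$, and abbreviate $j=j_t$, $\pi=\pi_t$, $n_i=n_i(t)$ and $\delta_i=\delta_{i,n_i}$. Let $q_i$ and $g_i$ be the sensing and guessing probabilities of $\pi$ under $F$. Define
$$
A_t=\sum_i q_i/n_i,\qquad \nu_t=\min_i n_i .
$$

The next lemma adapts the stability bounds of [10, 11, 12] by separating out the error due to guessing.

**Lemma 9.** *On $\mathcal E$,*
$$
U_j-J(\pi;F)\le g_j(\hat\mu_j-\mu_j)+4\sqrt{LA_t}+4LA_t .
$$

The first term on the right can be much larger than $\epsilon$. We show that it cancels against the error in the estimated value of $\pi^*$.

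**Lemma 10.** *On $\mathcal E$,*
$$
r_t\le4\sqrt{c_j\rho_j(n_j)}+4\sqrt{c_k\rho_k(n_k)}+K\Big(\sqrt{LA_t}+LA_t+L/\nu_t\Big).
$$

*Proof.* Fix a channel $i$ and put $\rho=\rho_i(n_i)$. By Lemma 2, the functions $\phi_i-u_i^\pi$ and $\phi_i-u_i^*$ belong to $\mathcal H$. Their $F_i$-means are at most $c_i+r_t$ and $c_i$, respectively. Inequality (8) is uniform over $\mathcal H$, so it applies even though $\pi$ depends on the data. It gives
$$
|\delta_i(u_i^\pi-u_i^*)|\le\sqrt{\rho(c_i+r_t)}+\sqrt{\rho c_i}+2\rho\le \frac{r_t}4+2\sqrt{c_i\rho}+3\rho .
$$
By (9), the tails of $\hat F_i$ and $F_i$ differ by at most $2\sqrt{L/n_i}$. Integrating the last term of (3) by parts, we get
$$
|\delta_iu_i^\pi-g_i(\hat\mu_i-\mu_i)|\le2q_i\sqrt{L/n_i}\le2\sqrt{LA_t}.
$$
Together with (10), these two bounds yield
$$
g_i(\hat\mu_i-\mu_i)-\delta_iu_i^*\le\frac{r_t}4+2\sqrt{c_i\rho_i(n_i)}+2\sqrt{LA_t}+\frac{KL}{\nu_t}. \tag{11}
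$$

Now let $G$ use $\hat F_i$ for $i\in\{j,k\}$ and $F_i$ for all other channels. Every $\tilde F_i$ stochastically dominates $\hat F_i$, and by (9) it also dominates $F_i$. So $G^k$ dominates $G$ in each coordinate. The choice of $j$ and Lemma 1(a) give
$$
U_j\ge U_k\ge V_G^k(0,\mathcal O)\ge J(\pi^*;G).
$$
The value of a fixed policy is linear in each channel's law. Hence
$$
J(\pi^*;G)=J^*+\sum_{i\in\{j,k\}}\delta_iu_i^*+Q .
$$
If $j=k$, the sum has one term and $Q=0$. Otherwise $Q=(\delta_j\otimes\delta_k)\psi_j$, and $|Q|\le KL/\nu_t$ by (10).

Combine these relations with Lemma 9. Since $g_k=0$ when $k\ne j$,
$$
r_t\le\sum_{i\in\{j,k\}}\big[g_i(\hat\mu_i-\mu_i)-\delta_iu_i^*\big]+4\sqrt{LA_t}+4LA_t+\frac{KL}{\nu_t}.
$$
Apply (11) to each bracket. The terms $r_t/4$ total at most $r_t/2$, and moving them to the left proves the lemma. ∎

#### 5.4.3 Summing over stages

*Proof of Theorem 4.* We always have $r_t\le N+1$. So the complement of $\mathcal E$ contributes at most $K$ to (7). On $\mathcal E$, we sum the terms of Lemma 10.

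*Sensing errors.* Given the past, $n_i$ increases in stage $t$ with probability at least $q_i$. Therefore $E\sum_tA_t\le N\sum_{n\le T}1/n\le N(1+\log T)$. Lemma 6 gives $1/\nu_t\le1/(t-1)+\sqrt{N/T}$. By Cauchy–Schwarz and $T\ge N\log^2T$,
$$
E\sum_t\Big(\sqrt{LA_t}+LA_t+L/\nu_t\Big)\le K\big(\sqrt{NT}\log T+N\log^2T\big)\le K\sqrt{NT}\log T. \tag{12}
$$

*Replacing counts by quotas.* By Lemma 6 and (10), on $\mathcal E$,
$$
\sqrt{c_i\rho_i(n_i(t))}\le\sqrt{KL/(t-1)}+\sqrt{c_i\rho_i(D_i(t))}. \tag{13}
$$
The first term sums to at most $K\sqrt{LT}$.

*The optimal backup.* The channel $k$ is not random, and it contributes nothing if $c_k=0$. Otherwise $D_k(t)\ge c_k/\epsilon^2$, and Lemma 7 gives
$$
E\sum_t\sqrt{c_k\rho_k(D_k(t))}\le T\,E\sqrt{c_k\rho_k(c_k/\epsilon^2)}\le K\epsilon T .
$$

*The chosen backup.* In a stage whose backup $j$ has $c_j\le\epsilon$, (10) gives $\sqrt{c_j\rho_j(n_j)}\le\epsilon+KL/\nu_t$. These stages contribute at most $\epsilon T$ plus a term covered by (12).

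For the other stages, we use (13) and charge only errors above $\epsilon$, in the spirit of [19]. Apply $a\le\epsilon+a^4/\epsilon^3$ with $a=\sqrt{c_j\rho_j(D_j(t))}$. The terms $\epsilon$ total at most $\epsilon T$. Each pair $(j,s)$ occurs as $(j_t,s_{j_t}(t))$ at most once. By (4) and Lemma 7, the expected total of the terms $a^4/\epsilon^3$ is therefore at most
$$
\begin{aligned}
\sum_{j:c_j>\epsilon}\ \sum_{s\ge0}\frac{c_j^2}{\epsilon^3}\,E\Big[\rho_j\Big(\frac{c_j}{\epsilon^2}+\frac{\epsilon s}{c_j}\Big)^2\Big]
&\le K\epsilon\sum_{j:c_j>\epsilon}\ \sum_{s\ge0}\Big(1+\frac{s\epsilon^3}{c_j^2}\Big)^{-2}\\
&\le K\epsilon\sum_j\Big(1+\frac{c_j^2}{\epsilon^3}\Big)=K\epsilon(N+T).
\end{aligned}
$$

Since $N\le T$, substituting these bounds and Lemma 6 into (7) gives $R(T)\le K(\epsilon T+\sqrt{NT}\log T)$. ∎

## 6. Discussion

The bounds concern the worst case at each horizon. The hard instances have gaps of order $T^{-1/3}$, so Theorem 3 does not exclude faster rates with instance-dependent constants. It also relies on the feedback rule of Online_MC. It does not apply if transmitting on a guessed channel reveals that channel's reward.

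Online_Backup solves the dynamic program (2) exactly, and the offline problem is NP-hard [6]. Theorem 4 is thus a statement about regret and makes no claim about running time. Whether the cancellation in Lemma 10 survives the use of an approximate offline solver is left open.

Finally, the leading term is tight for every cost vector, but we have shown the term $\sqrt{NT}$ to be necessary only for equal costs of at least $1/N$. For other cost vectors, the rate at short horizons may be smaller.

## 7. Conclusion

The minimax strong regret of multichannel sensing with recall and guess is $\Theta((\|c\|_2T)^{2/3})$ for large $T$. Each sensing cost enters twice: it is the price of a sample, and it limits how much that channel can affect the comparison of good policies. Exploration quotas that start in proportion to the costs, together with continued checking of the backup channel, attain this rate without assumptions on the distributions.

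## Appendices

### Notation

| Symbol | Meaning |
|---|---|
| $F_i,\ \hat F_i,\ \tilde F_i$ | true, empirical and optimistic laws of channel $i$ |
| $k,\ j_t$ | backup of $\pi^*$; backup in stage $t$ |
| $q_i,\ g_i$ | probabilities of sensing and guessing channel $i$ |
| $u_i^\pi,\ \phi_i$ | profile of $\pi$; common upper bound on profiles |
| $n_i(t),\ D_i(t)$ | sample count; exploration quota |
| $\rho_i(m)$ | uniform estimation error, defined in (8) |

### Proof of Lemma 1

Part (a) follows from (2) by induction on $|S|$. The class $\mathcal C$ is closed under maxima, averages, addition of constants and the map $v\mapsto v(\cdot\vee z)$. The integrands in (2) are nondecreasing in $z$, which gives monotonicity in the laws.

For (b), drop the subscript $F$ and write $W=V^\emptyset$. We show by induction on $|S|$ that there is a channel $j$, depending only on $S$, such that
$$
V(x,S)=\max\{W(x,S),V(0,S)\}=V^j(x,S)\quad\text{for all }x .
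$$
The case $S=\emptyset$ is immediate.

In the first equality, only "$\le$" needs proof. Recalling is worth at most $W(x,S)$, and guessing is worth at most $V(0,S)$. By induction, sensing $i$ is worth
$$
-c_i+E\max\{W(x,S-i),\ W(X_i,S-i),\ V(0,S-i)\}.
$$
If $W(x,S-i)\ge V(0,S-i)$, the third entry can be dropped, and the result is at most $W(x,S)$. Otherwise the first entry can be dropped, and the result is at most $V(0,S)$.

For the second equality, consider an optimal action at $(0,S)$. If it is a guess, let $j$ be the guessed channel. If it senses $i$, let $j$ be the channel given by induction for $S-i$. If it is a recall, take any $j$. In each case $V(0,S)=V^j(0,S)\le V^j(x,S)$. Since $W\le V^j\le V$, the claim follows. ∎

### Proof of Lemma 7

We use two standard facts.

First, for $0<a\le1$, the convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ have a sup-norm $a$-net of size at most $\exp(Ka^{-1/2})$ [20].

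Second, suppose $Y_1,Y_2,\dots$ are IID and centered, with $|Y_1|\le b$ and variance at most $\sigma^2$. Then their sample means satisfy
$$
P\Big(\sup_{n\ge m}|\bar Y_n|>\sigma\sqrt{2y/m}+by/m\Big)\le2e^{-y}. \tag{14}
$$
This is Bernstein's inequality in maximal form. The sample means form a reversed martingale, so Doob's inequality can replace Markov's inequality in the usual proof.

Subtracting $\min h$ from $h\in\mathcal H$ preserves $\delta_{i,n}h$ and does not increase $F_ih$. Since $h$ is 1-Lipschitz, it suffices to treat $0\le h\le1$. Write $h=h(0)+(u-u(0))-(v-v(0))$. By the first fact, these functions have $2^{-l}$-nets $\mathcal N_l$ with $\log|\mathcal N_l|\le K_02^{l/2}$, for an absolute constant $K_0$. Take $\mathcal N_0=\{0\}$.

Given $h$, choose $f_l\in\mathcal N_l$ within $2^{-l}$ of it, and set $h_l=(f_l-2^{-l})^+$. Then
$$
h_0=0,\qquad 0\le h_l\le h,\qquad h-h_l\le2^{1-l}.
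$$
So $h=\sum_{l\ge1}d_l$ uniformly, where $d_l=h_l-h_{l-1}$. Moreover $|d_l|\le\min\{h,2^{2-l}\}$, and hence
$$
F_i(d_l^2)\le2^{2-l}F_ih .
$$

As $h$ varies, $d_l$ ranges over at most $\exp(2K_02^{l/2})$ functions. Apply (14) to each of them, with its own variance, with $b=2^{3-l}$, and with
$$
y_l=y+2K_02^{l/2}+(l+1)\log2\le K2^{l/2}(1+y).
$$
The total failure probability is at most $\sum_{l\ge1}2^{-l}e^{-y}=e^{-y}$. Outside this failure event, for all $h$ and all $n\ge m$,
$$
|\delta_{i,n}h|\le\sum_{l\ge1}\Big(\sqrt{\frac{2^{3-l}y_l\,F_ih}{m}}+\frac{2^{3-l}y_l}{m}\Big)\le K\sqrt{\frac{(1+y)F_ih}{m}}+\frac{K(1+y)}m .
$$
This proves the tail bound. Integrating it gives the moment bound. ∎

### Proof of Lemma 8

The Vapnik–Chervonenkis relative deviation inequalities [21, Theorem 5.1], applied to half-lines, state that
$$
P\Big(\exists z:\ |\hat F_{i,n}(z,1]-F_i(z,1]|>a\sqrt{\max\{\hat F_{i,n}(z,1],F_i(z,1]\}}\Big)\le8(2n+1)e^{-na^2/4}.
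$$
Take $a=\sqrt{L/n}$ and use $|\sqrt p-\sqrt{p'}|\le|p-p'|/\sqrt{\max\{p,p'\}}$. Since $N\le T$, a union bound shows that (9) fails with probability at most $24T^3e^{-L/4}=24/T^2$.

By Lemma 7, the first part of (10) fails with probability at most $NTe^{-L}$.

For the second part, we first show that $-3\le\psi_j\le1$. From any state, the expected remaining sensing cost of $\pi^*$ under $F$ is at most 1, because its reward is at most 1 and its value is nonnegative. Now fix $X_j$ and $X_k$, and cut the run just after each sensing of $j$ or $k$. There are at most three pieces. Given the starting state of a piece, the channels sensed in it do not depend on the still unseen values of $j$ and $k$. Each piece therefore has expected cost at most 1, which proves the bound.

Center $\psi_j$ in each argument to obtain a fixed kernel $\psi^0$ with $|\psi^0|\le8$. If $Z_a$ and $Z'_b$ are the samples of channels $j$ and $k$, then
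$$
Q:=(\delta_{j,n}\otimes\delta_{k,n'})\psi_j=\frac1{nn'}\sum_{a\le n}\sum_{b\le n'}\psi^0(Z_a,Z_b').
$$
For IID centered variables and $p\ge2$, symmetrization and Khintchine's inequality give
$$
\Big\|\sum_{a\le n}Y_a\Big\|_p\le2\sqrt{pn}\,\|Y_1\|_p .
$$
Apply this first conditionally on the sequence $Z'$, and then to the inner sum conditionally on $Z_1$. The result is $\|Q\|_p\le32p/\sqrt{nn'}$.

With $p=L$, Markov's inequality gives $P\big(|Q|>32eL/\sqrt{nn'}\big)\le e^{-L}$. A union bound over $j,n,n'$ adds at most $NT^2e^{-L}$ to the failure probability. ∎

### Proof of Lemma 9

Write $G=G^j$ and $V=V_G^j$, and run $\pi$ under $F$. When it senses $i$ at a state $(x,S)$, put $v_i(z)=V(x\vee z,S-i)$. Since $\pi$ is greedy,
$$
V(x,S)=-c_i+F_iv_i+(G_i-F_i)v_i .
$$
At the final state, $V$ equals the recalled reward, or $\hat\mu_j$ if $\pi$ guesses. Telescoping gives
$$
U_j-J(\pi;F)=g_j(\hat\mu_j-\mu_j)+E\sum_{i\text{ sensed}}(G_i-F_i)v_i .
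$$

The function $v_i$ is constant on $[0,x]$ and has slope in $[0,1]$. By (9), for every channel,
$$
G_i(z,1]\le\Big(\sqrt{F_i(z,1]}+2\sqrt{L/n_i}\Big)^2 .
$$
Put $w_i=\int_x^1F_i(z,1]\,dz$. Integration by parts and Cauchy–Schwarz give
$$
(G_i-F_i)v_i=\int_x^1v_i'(z)\big(G_i(z,1]-F_i(z,1]\big)\,dz\le4\sqrt{Lw_i/n_i}+4L/n_i .
$$

The quantity $w_i=E(X_i-x)^+$ is the expected increase in the best sensed value at this step. That value stays in $[0,1]$, so $E\sum_{i\text{ sensed}}w_i\le1$. Also $E\sum_{i\text{ sensed}}1/n_i=A_t$. A second application of Cauchy–Schwarz completes the proof. ∎

### Proof of Theorem 5

It suffices to prove $R^*\ge\sqrt{NT}/K$. Indeed, if the other term is the larger one, then it exceeds $N$ and Theorem 3 applies.

If $\gamma\ge1/64$, then $T\ge N/\gamma$, so Theorem 3 applies and gives $R^*\ge\sqrt{NT}/K$. Suppose therefore that $\gamma<1/64$, which forces $N>64$. We place several copies of the bandit construction of [22] side by side. Set
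$$
m=\Big\lfloor\frac1{32\gamma}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{N-1}m\Big\rfloor,\qquad \beta=\frac1{32}\sqrt{\frac{\ell}{\gamma T}} .
$$
Then $1/64\le\gamma m\le1/32$, $16\le\ell\le64\gamma N$, $m\ell\ge N/2$ and $\beta\le1/32$.

Let channel $N$ be constantly $1/2$. From the other channels, form $m$ groups of size $\ell$, and let any leftover channels be constantly zero. In each group, independently choose one *good* channel uniformly at random. It is Bernoulli with mean $2\gamma(1+\beta)$. The other channels in the group are *bad*, and are Bernoulli with mean $2\gamma(1-\beta)$.

Unless a sensed channel shows 1, the conditional expected reward is at most $1/2$. So the expected payoff in any stage is at most
$$
\frac12+\gamma\beta\Big(\sum_{i\text{ good}}q_i-\sum_{i\text{ bad}}q_i\Big).
$$
Equality holds for the policy that senses the good channels until it finds a 1, and otherwise guesses $N$. That policy senses each good channel with probability at least $1-3\gamma m\ge1/2$. Thus $J^*\ge1/2+\gamma\beta m/2$, and
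$$
R(T)\ge\gamma\beta\sum_{\text{groups}}E\big[T/2-n_{\rm good}+n_{\rm bad}\big], \tag{15}
$$
where $n_{\rm good}$ and $n_{\rm bad}$ count sensings in the group.

Fix one group, and fix the good channels of the other groups. Let $n_i'\le T$ count the sensings of channel $i$ among the first $2T$ sensings in this group. Then $n_{\rm good}-n_{\rm bad}\le n'_{\rm good}$, because the left side is negative if the group is sensed more than $2T$ times.

Let $E_0$ refer to the instance in which the whole group is bad, and $E_i$ to the instance in which $i$ is good. One sample of channel $i$ contributes divergence at most $16\gamma\beta^2$. Apply the chain rule and Pinsker's inequality to the history stopped at the group's $2T$-th sensing. This gives
$$
E_in_i'\le E_0n_i'+T\sqrt{8\gamma\beta^2E_0n_i'} .
$$
Since $\sum_iE_0n_i'\le2T$, averaging over the group yields
$$
\frac1\ell\sum_iE_in_i'\le\frac{2T}\ell+T\sqrt{\frac{16\gamma\beta^2T}{\ell}}\le\frac T4 .
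$$
By (15), the regret averaged over the choice of good channels is at least
$$
\frac{\gamma\beta mT}4=\frac1{128}\sqrt{(\gamma m)(m\ell)T}\ge128^{-3/2}\sqrt{NT}.
$$
Some choice of good channels attains this bound. ∎
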